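\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\sgn}{\mathrm{sgn}_0}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Total Variation Steps Freeze the Balanced Cut of a Point Cloud,\\ and Adaptive Steps Recover It}
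\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal balanced cut of a random geometric graph converges to the Cheeger cut of the underlying density. We ask whether the total variation algorithms built to compute this cut converge to it as well. For steepest descent and the inverse power method, with exact inner minimizations, the answer is no. If the Cheeger cut is a nondegenerate bisection, a smooth balanced perturbation of size $s$ is corrected by only $O(s^2)$ in the large data limit, however many iterations are run. For explicit densities the spectral initialization fails too. We then show that the adaptive stopping condition of Bresson, Laurent, Uminsky and von Brecht, which was introduced for speed and monotonicity, removes this obstruction when the inner solver gradually relaxes a Lipschitz constraint. For every smooth positive density on the flat torus, the resulting algorithm descends at least to a continuum energy level that is stationary under deformations. If the Cheeger cut is nondegenerate, the algorithm recovers it almost surely from all Lipschitz initial data below an energy threshold that does not depend on the sample size.
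\end{abstract}

\section{Introduction}

Total variation methods for graph partitioning \cite{SB10,HB10,BLUV12,BLUV13} rest on an exact relaxation. Consider a connected graph with vertices $V=\{x_1,\dots,x_n\}$ and symmetric weights $w_{ij}\ge0$. Since $n$ will tend to infinity, we write $|S|$ for the \emph{fraction} of vertices that lie in $S$, and we take all inner products and $\ell_p$ norms with respect to the uniform probability measure on $V$. The Balanced Cut problem and its relaxation ask for the minimum of
\[
\C(S):=\frac{\Cut(S)}{\min(|S|,|S^c|)}\qquad\text{and}\qquad E(f):=\frac{\|f\|_{TV}}{B(f)},
\]
respectively, where
\[
\|f\|_{TV}=\sum_{i<j}w_{ij}|f(x_i)-f(x_j)|,\qquad \Cut(S)=\|\ones_S\|_{TV},\qquad B(f)=\|f-\med(f)\ones\|_1,
\]
and $\med(f)$ is the $\lceil n/2\rceil$-th smallest value of $f$. The two minima coincide.

The standard algorithms linearize the denominator. Let $V^+,V^-,V^0$ be the sets on which $f$ is above, below and equal to its median. The \emph{sign vector} of $f$, introduced in \cite{HB10}, is
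\[
\sgn(f):=\ones_{V^+}-\ones_{V^-}+\alpha\ones_{V^0},\qquad \alpha=\frac{|V^-|-|V^+|}{|V^0|}\in[-1,1].
\]
Given an iterate $f^k$ we put
\[
\lambda_k=E(f^k),\qquad v^k=\sgn(f^k),\qquad \Psi_k(u)=\|u\|_{TV}-\lambda_k\ip{v^k}{u}.
\]

\begin{algorithm}[h]
\caption{Idealized TV algorithm}\label{alg:exact}
\begin{algorithmic}
\STATE Take $f^0$ with $\med(f^0)=0$ and $\|f^0\|_2=1$, and a time step $\tau\ge1$.
\FOR{$k=0,1,2,\dots$}
\STATE $h^k=\arg\min_u\big\{\Psi_k(u)+\frac{\lambda_k}{2\tau}\|u-f^k\|_2^2\big\}$
\STATE $f^{k+1}=(h^k-\med(h^k)\ones)/\|h^k-\med(h^k)\ones\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inner minimization is an ROF denoising problem. In our normalization, the steepest descent algorithm of \cite{BLUV12}, as stated in \cite{BLUV13}, is Algorithm \ref{alg:exact} with $\tau=\sqrt n$. We allow any $\tau=\tau_n\ge1$. The inverse power method of \cite{HB10} takes for $h^k$ the minimizer of $\Psi_k$ on the unit ball of $\ell_2$, and stops if that minimum is zero. We call these two methods the \emph{exact algorithms}. Bresson, Laurent, Uminsky and von Brecht \cite{BLUV13} proposed to interrupt the inner solver as soon as an energy inequality holds. They treat the exact algorithm as the ideal and show that several of its properties survive the interruption.

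Two kinds of convergence results are known. On a fixed graph, the algorithms approach critical points of $E$ \cite{HB10,BLUV12,JSH13,CSZ15}, and a variant reaches discrete local optima \cite{SY24}. On graphs built from a growing random sample, the \emph{global} minimizers of $\C$ converge to a Cheeger set of the sampling density \cite{GSBLB16,MP20,GMT22}. The second result is the statistical justification for the model, but it concerns the solution of an NP-hard problem. The authors of \cite{GSBLB16} appeal to the empirical success of the algorithms under a suitable initialization. To our knowledge it has remained open whether the cut that these algorithms actually return is consistent.

We show that for the exact algorithms it is not, even from initial cuts arbitrarily close to the right one (Theorem \ref{thm:incons} and Corollary \ref{cor:sep}). We then show that the stopping condition of \cite{BLUV13}, left unchanged and applied to a suitable convergent inner solver, gives an algorithm that is consistent from the same initial data (Theorem \ref{thm:cons}). Interrupting the inner solver can therefore change the large data limit from a wrong partition to the right one.

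Several ingredients have precedents. The charge for relabeling a vertex that drives our negative result is explicit in the flow improvement method of \cite{AL08}. It is also related to the fact that ROF denoising creates no new jumps \cite{CCN07}, and to pinning in threshold dynamics on graphs \cite{GGOB14}. Continuation from a smoother problem is a familiar heuristic, used in the exponent of the $p$-Laplacian in \cite{BH09}. Milbers and Schuricht \cite{MS13} used inner variations to exclude spurious solutions of the $1$-Laplace eigenvalue equation, and our notion of stationarity is modeled on theirs. Our use of regularity theory follows \cite{AFM13}.

\section{The Proposed Algorithm}

An exact step sharpens the transition between the two clusters, and a sharp transition is hard to move. We therefore use an inner solver whose early iterates are not allowed to be steep. Let
\[
\|\nabla u\|_\infty=\max_{w_{ij}>0}|u(x_i)-u(x_j)|,\qquad L=\|\nabla f^0\|_\infty/B(f^0).
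\]
For $m=0,1,2,\dots$ define a convex polyhedral cone and the $m$-th inner iterate by
\begin{equation}\label{eq:solver}
K^m_k=\big\{u:\|\nabla u\|_\infty\le 2^mL\ip{v^k}{u}\big\},\qquad
\Phi^m_k=\underset{u\in K^m_k}{\arg\min}\Big\{\Psi_k(u)+\frac{\lambda_k}{2\tau}\|u-f^k\|_2^2\Big\}.
\end{equation}
This solver converges to the exact ROF solution $\bar h$. Indeed, let $W=\sum_{i<j}w_{ij}$ and let $w_{\min}$ be the least positive weight. Since $\Psi_k(\bar h)\le\Psi_k(f^k)=0$ and $\lambda_k\le\lambda_0\le WL$,
\[
w_{\min}\|\nabla\bar h\|_\infty\le\|\bar h\|_{TV}\le\lambda_k\ip{v^k}{\bar h}\le WL\ip{v^k}{\bar h}.
\]
Hence $\Phi^m_k=\bar h$ for all $m\ge m_{\max}:=\lceil\log_2(W/w_{\min})\rceil$.

In our normalization, the median-free stopping condition of \cite{BLUV13} accepts $h$ when
\begin{equation}\label{eq:stop}
\Psi_k(h)<-\theta\,\frac{\lambda_k}{\tau}\|h-f^k\|_2^2 .
\end{equation}

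\begin{algorithm}[h]
\caption{Adaptive TV algorithm with Lipschitz continuation}\label{alg:adapt}
\begin{algorithmic}
\STATE Take $f^0$ and $\tau$ as in Algorithm \ref{alg:exact}, $\theta\in(0,1)$ and $\TOL\in[0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Let $h^k$ be the first of $\Phi^0_k,\dots,\Phi^{m_{\max}}_k$ that satisfies \eqref{eq:stop} and $E(h^k)\le(1-\TOL)\lambda_k$.
\STATE If there is none, return $f^{\rm out}=f^k$.
\STATE $f^{k+1}=(h^k-\med(h^k)\ones)/\|h^k-\med(h^k)\ones\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\TOL=0$ the second test follows from the first. Algorithm \ref{alg:adapt} is then Algorithm 3 of \cite{BLUV13}, run to completion with the solver \eqref{eq:solver}. It uses only the graph. On point clouds it has three properties.

\begin{enumerate}
\item \underline{Stationarity}: The stopping condition admits a steeper iterate only after all flatter ones have ceased to give descent. In the limit this forces the interface to balance its mean curvature (Theorem \ref{thm:stat}).
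\item \underline{Consistency}: A nondegenerate Cheeger cut has a basin of attraction that does not shrink as $n\to\infty$ (Theorem \ref{thm:cons}). The exact algorithms fail on an open part of this basin when the cut is a bisection (Corollary \ref{cor:sep}).
\item \underline{Cost}: These results hold for every sequence $\TOL_n\to0$. With $\TOL_n=1/\log n$ there are $O(\log n)$ outer steps, and each solves $O(\log n)$ convex quadratic programs.
\end{enumerate}

We prove the asymptotic results for $\varepsilon$-neighborhood graphs on the flat torus, and we obtain no rates. The negative result concerns the subgradient $\sgn(f^k)$, and the positive result concerns the solver \eqref{eq:solver}. We make no claim about the primal-dual solver used in the experiments of \cite{BLUV13}.

\section{Notation and Properties of the Exact Algorithms}

\subsection{Notation}

Call $z$ \emph{admissible} if $|z|\le1$ and $\ip z\ones=0$. Then
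\begin{equation}\label{eq:dual}
\ip zu\le B(u)\quad\text{for admissible }z,\qquad \ip{\sgn(u)}u=B(u).
\end{equation}
The \emph{threshold sets} of a function $f$ with median zero are the nonempty sets $\{f>t\}$ and $\{f<-t\}$ with $t\ge0$. They have size at most $1/2$, and $\sgn(f)$ is identically $1$ or identically $-1$ on each of them. By the coarea formula $E(f)$ is a weighted average of their values $\C(T)$, so the best one has $\C(T)\le E(f)$.

\paragraph{Point clouds.} Let $\Omega=\R^d/\mathbb Z^d$ with $d\ge2$, and let $\nu=\rho\,dx$ be a probability measure with smooth positive density. The points $x_1,x_2,\dots$ are independent samples from $\nu$. Let $\eta$ be nonincreasing, positive and Lipschitz on $[0,1]$, and zero on $(1,\infty)$. For $i\ne j$ put
\[
w_{ij}=\frac{2}{\sigma_\eta n^2\varepsilon_n^{d+1}}\,\eta\Big(\frac{|x_i-x_j|}{\varepsilon_n}\Big),\qquad \sigma_\eta=\int_{\R^d}\eta(|z|)|z_1|\,dz .
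\]
The prefactor has no effect on the algorithms. We assume that $\varepsilon_n\to0$ and $\varepsilon_n\gg(\log n)^{p_d}n^{-1/d}$, where $p_2=3/4$ and $p_d=1/d$ for $d\ge3$. Note that $m_{\max}$ is then of order $\log n$.

On $\Omega$ we take norms and inner products with respect to $\nu$, and put $\TV(u)=\int\rho^2|Du|$ and $\Per(A)=\TV(\ones_A)$. We define $B$, $E$, $\C$ and admissibility as on the graph, and we ignore null sets. The Cheeger constant is $\lambda_*=\min\C=\min E$, and the minimizers of $\C$ are the Cheeger sets.

Almost surely there are maps $\pi_n:\Omega\to V$ that carry $\nu$ to the uniform measure and satisfy $\delta_n:=\sup|\pi_n(x)-x|=o(\varepsilon_n)$; see \cite{GS16}. We identify a function $u_n$ on $V$ with $u_n\circ\pi_n$, and likewise for sets. Convergence means convergence in $L^1(\nu)$. With probability one the following hold.

\begin{itemize}
\item[(G1)] If $\|u_n\|_1+\|u_n\|_{TV}$ is bounded, then a subsequence converges to some $u$, and $\TV(u)\le\liminf\|u_n\|_{TV}$ along it.
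\item[(G2)] $\|u_n\|_{TV}\le(1+o(1))\TV(u)+C\varepsilon_n^{-1}\|u_n-u\|_1$, uniformly over $u_n:V\to\R$ and $u\in BV(\Omega)$. In particular $\limsup\|u|_V\|_{TV}\le\TV(u)$ for Lipschitz $u$.
\item[(G3)] If $u_n\to u$ and $\|\nabla u_n\|_\infty\le(M+o(1))\varepsilon_n$, then $\Lip(u)\le M$.
\end{itemize}

Property (G1) is \cite[Theorems 1.1 and 1.2]{GS16} for an open unit cube. The graph on the torus contains the graph on each rational translate of the cube, and the boundary of some translate has arbitrarily small $|Du|$-measure. This gives (G1) on $\Omega$. For (G2), write $\|u_n\|_{TV}$ as a double integral, use $|\pi_n(x)-\pi_n(y)|\ge|x-y|-2\delta_n$ in the kernel, and apply
\[
\int|u(x+z)-u(x)|\rho(x)\rho(x+z)\,dx\le(1+C|z|)\int\rho^2|z\cdot Du| .
\]
For (G3), note that $\pi_n$ sends points within distance $\varepsilon_n-2\delta_n$ to equal or adjacent vertices. This also shows that the graph is connected for large $n$.

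Applying (G1) to $\ones_{T_n}/|T_n|$ gives the following. If $|T_n|\le1/2$ and $\C(T_n)$ is bounded, then along a subsequence
\begin{equation}\label{eq:sets}
T_n\to T,\qquad 0<\nu(T)\le1/2,\qquad \C(T)\le\liminf\C(T_n).
\end{equation}
We call a sequence $f_n$ \emph{consistent} if $E(f_n)\to\lambda_*$. By \eqref{eq:sets}, its best threshold sets then accumulate only at Cheeger sets.

\paragraph{Nondegenerate cuts.} Let $A$ be a Cheeger set with $\nu(A)\le1/2$ and smooth boundary $\Sigma$. For $u:\Sigma\to\R$ small in $C^1$, let $A_u$ be the set obtained by moving each $y\in\Sigma$ a distance $u(y)$ along the outer normal. Put $\cP(u)=\Per(A_u)$ and $\cV(u)=\nu(A_u)$. Then
\[
\cP(u)=\int_\Sigma F(y,u,\nabla u),\qquad \cV'(u)w=\int_\Sigma J(y,u)\,w,
\]
where $F$ and $J>0$ are smooth and $F$ is uniformly convex in $\nabla u$ near zero. Hence, for $u,u'$ small in $C^1$,
\begin{equation}\label{eq:garding}
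(\cP'(u')-\cP'(u))(u'-u)\ge C^{-1}\|\nabla(u'-u)\|_{L^2(\Sigma)}^2-C\|u'-u\|_{L^2(\Sigma)}^2 .
\end{equation}
Minimality gives $\cP'(0)=H\cV'(0)$ for a constant $H$, the weighted mean curvature. It satisfies $|H|\le\lambda_*$, and $H=\lambda_*$ if $\nu(A)<1/2$. Put $\cG=\cP-H\cV$.

\begin{definition}[Nondegenerate Cheeger Cut]
The Cheeger cut is \textbf{nondegenerate} if $A$ and $A^c$ are the only Cheeger sets, $\Sigma$ is smooth, and one of the following holds.
\begin{itemize}
\item[(a)] $\nu(A)=1/2$, $|H|<\lambda_*$, and $\cG''(0)(w,w)>0$ for all nonzero $w\in H^1(\Sigma)$ with $\cV'(0)w=0$.
\item[(b)] $\nu(A)<1/2$, and $\cG''(0)(w,w)>0$ for all nonzero $w\in H^1(\Sigma)$.
\end{itemize}
In case (a) we call it a \textbf{nondegenerate bisection}.
\end{definition}

These inequalities are the strict forms of the necessary conditions for a minimum. Section \ref{sec:ex} gives examples.

\subsection{A Bound on the Motion of the Cut}

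We first work on an arbitrary graph. The key observation is that an exact step lowers the total variation of the \emph{sign vector}, by an amount that measures how much the sign vector changes.

\begin{lemma}\label{lem:step}
For either exact algorithm and every admissible $z$,
\[
\|v^{k+1}\|_{TV}+\lambda_k\ip z{z-v^{k+1}}\le\|z\|_{TV}+3\lambda_k\|z-v^k\|_2 .
\]
\end{lemma}

\begin{proof}
The optimality condition for $h^k$ reads
\[
p:=\lambda_kv^k+\beta f^k-\beta'h^k\in\partial\|h^k\|_{TV}
\]
with $0\le\beta\le\lambda_k$ and $\beta'\ge0$. For Algorithm \ref{alg:exact} we have $\beta=\beta'=\lambda_k/\tau$, and for the inverse power method $\beta=0$. The vector $v^{k+1}=\sgn(h^k)$ is a nondecreasing function of $h^k$. Thus $\|h^k+tv^{k+1}\|_{TV}=\|h^k\|_{TV}+t\|v^{k+1}\|_{TV}$ for small $t$ of either sign, and so $\ip p{v^{k+1}}=\|v^{k+1}\|_{TV}$. Also $\ip pz\le\|z\|_{TV}$. By \eqref{eq:dual} we have $\ip{h^k}{v^{k+1}-z}\ge0$ and $\ip{f^k}{v^{k+1}}\le\ip{f^k}{v^k}$. Therefore
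\[
\|v^{k+1}\|_{TV}-\|z\|_{TV}\le\ip p{v^{k+1}-z}\le\lambda_k\ip{v^k}{v^{k+1}-z}+\beta\ip{f^k}{v^k-z}.
\]
Write $v^k=z+(v^k-z)$ in the first term on the right, and use $\|v^{k+1}-z\|_2\le2$ and $\|f^k\|_2=1$.
\end{proof}

This controls a sum of squared increments. By itself that would allow a long drift made of short steps. The three-valued structure of sign vectors excludes such a drift.

\begin{lemma}\label{lem:psi}
Let $\psi(t)=t-t^3/3$. Any two sign vectors satisfy $\|\psi(v')-\psi(v)\|_1\le3\|v'-v\|_2^2$.
\end{lemma}

\begin{proof}
Let $\alpha,\alpha'$ be the middle values of $v,v'$, let $Z$ be the intersection of their sets $V^0$, and put $g=v'-v$. Outside $Z$ one of the two values is $\pm1$. Since $\psi'(t)=1-t^2\le2|t\mp1|$, we get $|\psi(v')-\psi(v)|\le g^2$ there.

Let $\kappa=\min(1-|\alpha|,1-|\alpha'|)$. Outside $Z$, either $g=0$ or $|g|\ge\kappa$. As $g$ has mean zero,
\[
\kappa|Z|\,|\alpha'-\alpha|\le\kappa\|g\ones_{Z^c}\|_1\le\|g\ones_{Z^c}\|_2^2 .
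\]
Between $\alpha$ and $\alpha'$ we have $\psi'\le2(\kappa+|\alpha'-\alpha|)$. Hence $Z$ contributes at most $2\|g\ones_{Z^c}\|_2^2+2\|g\ones_Z\|_2^2=2\|g\|_2^2$.
\end{proof}

Now suppose that $c,\gamma>0$ satisfy
\begin{equation}\label{eq:bal}
\C(T)\ge c+\gamma\big(\tfrac12-|T|\big)\qquad\text{whenever }0<|T|\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:chain}
Assume \eqref{eq:bal}. Let $z^0,\dots,z^N$ be sign vectors and put $a_k=\ip{z^k}{z^k-z^{k+1}}$. Then $a_k\ge0$. If
\[
\|z^N\|_{TV}+c\sum_{k<N}a_k\le c\|z^0\|_2^2+e,
\]
then every nonempty set $T$ on which $z^N\equiv1$ or $z^N\equiv-1$ satisfies
\begin{equation}\label{eq:motion}
\min\big(|T\cap\{z^0=1\}|,\ |T\cap\{z^0=-1\}|\big)\le\Big(\frac9{2c}+\frac9{\gamma|T|}\Big)e .
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a sign vector with middle value $\alpha$. For admissible $z$,
\[
\ip vz=\ip{v-\alpha\ones}z\le\|v-\alpha\ones\|_1=\ip{v-\alpha\ones}v=\|v\|_2^2 .
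\]
Thus $a_k\ge0$, and also $b_k:=\ip{z^{k+1}}{z^{k+1}-z^k}\ge0$. With $D_k=1-\|z^k\|_2^2$ we have
\[
a_k+b_k=\|z^{k+1}-z^k\|_2^2,\qquad a_k-b_k=D_{k+1}-D_k .
\]

Next we bound $\|v\|_{TV}$ from below. Put $x=\frac12-|V^+|$, $y=\frac12-|V^-|$ and $D=1-\|v\|_2^2$. Then $|V^0|=x+y$ and $\alpha=(x-y)/(x+y)$, so
\[
(1-\alpha)x=(1+\alpha)y=D/2,\qquad 1-D=(1-\alpha)|V^+|+(1+\alpha)|V^-|\le2(|V^+|+|V^-|).
\]
By \eqref{eq:bal},
\[
\|v\|_{TV}=(1-\alpha)\Cut(V^+)+(1+\alpha)\Cut(V^-)\ge c(1-D)+\tfrac14\gamma D(1-D).
\]
We insert this with $v=z^N$ in the hypothesis and use $\sum a_k=\sum b_k+D_N-D_0$. The result is
\[
c\sum b_k+\tfrac14\gamma D_N(1-D_N)\le e .
\]
Since $1-D_N\ge|T|$, it follows that
\[
\sum\|z^{k+1}-z^k\|_2^2\le2\sum b_k+D_N\le\frac{2e}c+\frac{4e}{\gamma|T|}.
\]
By Lemma \ref{lem:psi}, $\|\psi(z^N)-\psi(z^0)\|_1$ is at most three times this quantity. On one of the two sets in \eqref{eq:motion} we have $|\psi(z^N)-\psi(z^0)|=4/3$, and the claim follows.
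\end{proof}

Condition \eqref{eq:bal} implies $\lambda_k\ge c$. Summing Lemma \ref{lem:step} with $z=v^k$ therefore verifies the hypothesis of Lemma \ref{lem:chain}, and we obtain the following bound. It involves neither $n$, nor the time step, nor the number of iterations.

\begin{theorem}[Freezing]\label{thm:freeze}
On any graph satisfying \eqref{eq:bal}, every threshold set $T$ of every iterate of an exact algorithm satisfies \eqref{eq:motion} with $z^0=v^0$ and $e=\|v^0\|_{TV}-c\|v^0\|_2^2$. If $v^0=\ones_S-\ones_{S^c}$, then $e=\C(S)-c$.
\end{theorem}

\subsection*{Inconsistency}

By Theorem \ref{thm:freeze}, the distance traveled by the cut is at most linear in its excess energy. Near a smooth minimizer the excess is quadratic in the distance that remains to be traveled. The next theorem exploits this mismatch.

\begin{theorem}[Inconsistency of the Exact Algorithms]\label{thm:incons}
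Suppose the Cheeger cut $A$ is a nondegenerate bisection. Then there is $\gamma>0$ such that
\begin{equation}\label{eq:balc}
\C(T)\ge\lambda_*+\gamma\big(\tfrac12-\nu(T)\big)\qquad\text{whenever }0<\nu(T)\le\tfrac12 .
\end{equation}
Let $A_0$ be a smooth set of measure $1/2$ with
\begin{equation}\label{eq:far}
\min\big(\nu(A\cap A_0),\nu(A\setminus A_0)\big)>\Big(\frac9{2\lambda_*}+\frac{18}\gamma\Big)\big(\C(A_0)-\lambda_*\big).
\end{equation}
Almost surely the following holds for all initial data such that $E(f^0_n)$ is bounded and $\sgn(f^0_n)\to\ones_{A_0}-\ones_{A_0^c}$. For either exact algorithm, no sequence of threshold sets of iterates $f_n^{k_n}$ accumulates at $A$ or $A^c$, and
\[
\liminf_{n\to\infty}\ \inf_kE(f^k_n)>\lambda_* .
\]
\end{theorem}

\begin{proof}
If \eqref{eq:balc} fails for every $\gamma$, there are sets $T_j$ with $t_j=\frac12-\nu(T_j)>0$ and $\C(T_j)\le\lambda_*+t_j/j$. Pass to a subsequence and exchange $A$ with $A^c$ if necessary. Then $T_j\to A$ and $\Per(T_j)\to\Per(A)$. Move $T_j$ by the flow of a smooth field that extends the outer normal of $\Sigma$. By Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP00}, the first derivatives of perimeter and measure along the flow converge to those of $A$. The second derivatives are uniformly bounded. We therefore reach a set of measure $1/2$ and perimeter $\Per(T_j)+(H+o(1))t_j$. Hence
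\[
\tfrac12\lambda_*\le(\lambda_*+t_j/j)(\tfrac12-t_j)+(H+o(1))t_j .
\]
This gives $H\ge\lambda_*$, a contradiction.

Fix $c\in(0,\lambda_*)$. Then \eqref{eq:bal} holds for all large $n$, because by \eqref{eq:sets} a sequence of counterexamples would have a limit violating \eqref{eq:balc}.

Write $A_0=\{\varphi>0\}$, where $\varphi$ is smooth and $0$ is a regular value, and let $z_n=\sgn(\varphi|_V)$. The sample medians $m_n$ of $\varphi$ tend to $0$, and $z_n$ differs from the sign of $\varphi-m_n$ on a set of measure $O(\delta_n)$. By (G2),
\[
\limsup\|z_n\|_{TV}\le2\Per(A_0)=\C(A_0).
\]
Moreover $\|z_n\|_2\to1$ and $\|z_n-v^0_n\|_2\to0$. Apply Lemma \ref{lem:step} with $z=z_n$ at the first step and with $z=v^k_n$ afterwards. The sequence $z_n,v^1_n,\dots,v^N_n$ then satisfies the hypothesis of Lemma \ref{lem:chain} with $e=\C(A_0)-c+o(1)$, uniformly in $N\ge1$.

Suppose that threshold sets $T_n$ converge to $A$ or $A^c$ along a subsequence. Both limits give the same value on the left of \eqref{eq:motion}, since $A$ and $A_0$ have measure $1/2$. Letting $n\to\infty$ and then $c\uparrow\lambda_*$ contradicts \eqref{eq:far}. For threshold sets of $f_n^0$ itself the left side tends to zero, with the same contradiction. Finally, if the energy bound failed, then by \eqref{eq:sets} the best threshold sets of suitable iterates would accumulate at a Cheeger set.
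\end{proof}

\section{Properties of the Adaptive Algorithm}

We begin with the consequence of the stopping condition on which everything else depends. Before it leaves a cone, the algorithm has reached a critical point, up to the tolerance, of the problem restricted to that cone.

\begin{lemma}\label{lem:levels}
Algorithm \ref{alg:adapt} terminates, and its energies strictly decrease. For $m\le m_{\max}$, let $k=k(m)$ be the first step at which none of $\Phi^0_k,\dots,\Phi^m_k$ is accepted. Then $\|\nabla f^k\|_\infty\le2^mL\,B(f^k)$ and
\begin{equation}\label{eq:level}
\Psi_k(u)\ge-2\lambda_k\sqrt{\TOL}\,\|u\|_2\qquad\text{for all }u\in K^m_k .
\end{equation}
\end{lemma}

\begin{proof}
For $h=\Phi^m_k$ put $r=\|h-f^k\|_2$ and $q=\frac{\lambda_k}\tau(f^k-h)$. Let $G$ equal $\|\cdot\|_{TV}$ on $K^m_k$ and $+\infty$ elsewhere. Optimality means $\lambda_kv^k+q\in\partial G(h)$. As $G$ is sublinear,
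\begin{equation}\label{eq:opt}
\Psi_k(u)\ge\ip qu\quad\text{on }K^m_k,\qquad\Psi_k(h)=\ip qh .
\end{equation}
If $\Psi_k(h)<0$, then $h$ is not constant, and \eqref{eq:dual} together with $B(h)\le1+r$ gives
\begin{equation}\label{eq:gain}
\lambda_k-E(h)\ge-\Psi_k(h)/(1+r).
\end{equation}
So the energies strictly decrease.

For termination we use the usual polyhedral argument for proximal methods (compare \cite{R76}). Suppose the algorithm runs forever, with $\lambda_k\downarrow\lambda_\infty>0$. By \eqref{eq:stop} and \eqref{eq:gain}, the vectors $q$ of the accepted iterates tend to zero. There are finitely many sign vectors and finitely many functions $G$. Each $G$ is polyhedral, so it has finitely many subdifferentials. Hence a single pair $(v^k,\partial G(h^k))$ occurs for infinitely many $k$. Subdifferentials are closed, so $\lambda_\infty v^k\in\partial G(h^k)$ for those $k$. Then $\|h^k\|_{TV}=\lambda_\infty\ip{v^k}{h^k}\le\lambda_\infty B(h^k)$, which contradicts $\lambda_{k+1}>\lambda_\infty$.

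In particular $k=k(m)$ exists. The ratio $\|\nabla u\|_\infty/B(u)$ is invariant under scaling and under adding constants. It equals $L$ for $f^0$, and by \eqref{eq:dual} it is at most $2^mL$ for every iterate accepted before step $k$. This proves the first assertion and shows that $f^k\in K^m_k$.

Take $u=f^k$ in \eqref{eq:opt}. We get $\ip q{f^k}\le0$, and therefore
\[
\Psi_k(h)\le\ip q{h-f^k}=-\lambda_kr^2/\tau .
\]
If $r>0$, then $h$ satisfies \eqref{eq:stop}, so it was rejected by the tolerance. By \eqref{eq:gain} we have $r^2\le\TOL\,\tau(1+r)$, and this also holds if $r=0$. As $\tau\ge1$, the number $t=r/\tau$ satisfies $t^2\le\TOL(1+t)$, whence $t\le2\sqrt{\TOL}$. Since $\|q\|_2=\lambda_kt$, \eqref{eq:opt} gives \eqref{eq:level}.
\end{proof}

\subsection*{The Stationary Point Property}

\begin{definition}[Stationary Values]
A function $f\in BV(\Omega)$ with $\|f\|_1=1$ is \textbf{stationary}, and $\lambda=\TV(f)$ is a \textbf{stationary value}, if the following hold.
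\begin{itemize}
\item[(S1)] Some admissible $v$ satisfies $\ip vf=1$ and $\TV(u)\ge\lambda\ip vu$ for all $u\in BV(\Omega)$.
\item[(S2)] For the flow $\Theta_s$ of every smooth vector field,
\[
\frac d{ds}\Big|_{s=0}\big(\TV(f\circ\Theta_s)-\lambda\|f\circ\Theta_s\|_1\big)=0 .
\]
\end{itemize}
\end{definition}

Condition (S1) is the critical point condition of \cite{BLUV12,BLUV13}, and it implies $\lambda=E(f)$. It bounds the mean curvature of the level sets of $f$ by $\lambda$. Condition (S2) supplies an equation. For $f=a\ones_A-b\ones_{A^c}$, it says that $\partial A$ has constant weighted mean curvature $\lambda(a-b)/(a+b)$.

We say that initial data are \emph{Lipschitz} if $\|\nabla f^0_n\|_\infty/(\varepsilon_nB(f^0_n))$ is bounded. An example is the restriction to $V$, centered and normalized, of any nonconstant Lipschitz function $\varphi$. In that case $\limsup E(f_n^0)\le E(\varphi)$ by (G2).

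\begin{theorem}[Stationarity]\label{thm:stat}
Let $\rho$ be any smooth positive density and let $\TOL_n\to0$, possibly with $\TOL_n=0$. Almost surely, for all Lipschitz initial data with $\Lambda:=\limsup E(f^0_n)<\infty$, there is a stationary value $\lambda$ such that the output of Algorithm \ref{alg:adapt} satisfies
\[
\limsup_{n\to\infty}E(f^{\rm out}_n)\le\lambda\le\Lambda .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the limit $n\to\infty$.} Pass to a subsequence along which the upper limit of $E(f^{\rm out}_n)$ is attained and $L/\varepsilon_n\to\ell$. By (G1) and a diagonal argument we may assume that for every $m$, with $k=k(m)$ as in Lemma \ref{lem:levels},
\[
f^k_n/B(f^k_n)\to F_m,\qquad v^k_n\overset*\rightharpoonup v_m\ \text{ in }L^\infty,\qquad E(f^k_n)\to\Lambda_m .
\]
The numbers $\Lambda_m$ are nonincreasing and lie between $\lim E(f_n^{\rm out})$ and $\Lambda$. The function $v_m$ is admissible, and by (G1) and (G3)
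\[
\|F_m\|_1=\ip{v_m}{F_m}=1,\qquad\TV(F_m)\le\Lambda_m,\qquad\Lip(F_m)\le M_m:=2^m\ell .
\]
In particular $F_m$ is not constant, so $\ell>0$. If $\Lip(u)<M_m\ip{v_m}u$, then $u|_V\in K^m_k$ for large $n$. Thus \eqref{eq:level} and (G2) give
\begin{equation}\label{eq:cone}
\Lip(u)<M_m\ip{v_m}u\quad\Longrightarrow\quad\TV(u)\ge\Lambda_m\ip{v_m}u .
\end{equation}

\emph{Step 2: the limit $m\to\infty$.} Along a subsequence, $F_m\to f$ in $L^1$, $v_m\overset*\rightharpoonup v$ and $\Lambda_m\to\lambda$. Then $v$ is admissible and $\|f\|_1=\ip vf=1$. A smooth $u$ with $\ip vu>0$ satisfies the hypothesis of \eqref{eq:cone} for large $m$. Hence $\TV(u)\ge\lambda\ip vu$ for all smooth $u$, and by approximation for all $u\in BV$. Taking $u=f$,
\[
\lambda\le\TV(f)\le\liminf\TV(F_m)\le\limsup\TV(F_m)\le\lambda .
\]
This proves (S1). It also shows that $\TV(F_m)\to\TV(f)$.

\emph{Step 3: deformations.} Fix a smooth field $X$ with flow $\Theta_s$, and put
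\[
u_s=F_m\circ\Theta_s,\qquad g_m(s)=\TV(u_s)-\Lambda_m\|u_s\|_1 .
\]
A change of variables shows that $g_m$ is smooth. It also shows that $g_m'(0)$ is the sum of two terms. One is the integral against $\rho^2|DF_m|$ of a fixed continuous function of $x$ and $DF_m/|DF_m|$. The other is $\Lambda_m\int|F_m|\operatorname{div}(\rho X)\,dx$. By Step 2 and Reshetnyak's theorem, $g_m'(0)$ converges to the derivative in (S2). It remains to prove that $g_m'(0)\to0$.

There is $C>0$, independent of $m$, such that for $|s|\le1$
\[
\Lip(u_s)\le M_m(1+C|s|),\qquad\ip{v_m}{u_s}\ge1-\|u_s-F_m\|_1\ge1-C|s| .
\]
The second bound uses only $\TV(F_m)\le\Lambda$. The deformation may leave the cone, and we correct this by adding a small multiple of a smooth approximation of $f$. Given $\zeta>0$, choose a smooth $\varphi$ with $\ip v\varphi>\frac12$ and $\TV(\varphi)-\lambda\ip v\varphi<\zeta$. For all large $m$,
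\[
\ip{v_m}\varphi>\tfrac12,\qquad\TV(\varphi)-\Lambda_m\ip{v_m}\varphi<\zeta,\qquad\Lip(\varphi)\le M_m/4 .
\]
Fix such an $m$. For $s\ne0$ the function $u=u_s+9C|s|\varphi$ satisfies
\[
\Lip(u)\le M_m\big(1+\tfrac{13}4C|s|\big)<M_m\big(1+\tfrac72C|s|\big)\le M_m\ip{v_m}u .
\]
By \eqref{eq:cone} and the triangle inequality for $\TV$,
\begin{equation}\label{eq:almost}
\TV(u_s)-\Lambda_m\ip{v_m}{u_s}\ge-9C\zeta|s| .
\end{equation}

Now we use that $F_m$ is Lipschitz. We have $u_s=F_m+sX\cdot\nabla F_m+o(s)$ in $L^1$. Moreover $\nabla F_m=0$ almost everywhere on $\{F_m=0\}$, and $v_m$ is the sign of $F_m$ elsewhere. By dominated convergence,
\begin{equation}\label{eq:nopin}
\|u_s\|_1-\ip{v_m}{u_s}=o(s).
\end{equation}
Since $g_m(0)\le0$, \eqref{eq:almost} and \eqref{eq:nopin} give $g_m(s)-g_m(0)\ge-9C\zeta|s|-o(|s|)$ for both signs of $s$. Hence $|g_m'(0)|\le9C\zeta$ for all large $m$. As $\zeta$ was arbitrary, (S2) follows.
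\end{proof}

\begin{remark}
Equation \eqref{eq:nopin} marks the difference between the two algorithms. If a function jumps from a negative to a positive value across an interface that the flow displaces, the left side is of order $|s|$. This is the charge found in Lemma \ref{lem:step}.
\end{remark}

\subsection*{Local Convergence Results}

To deduce consistency we show that $\lambda_*$ is isolated among stationary values. The difficulty is that a stationary function may have many level sets.

We use the following consequence of Tamanini's regularity theory \cite{T82}; see \cite[Section 4]{AFM13}. Suppose that for a fixed $\omega$, no modification of $T_j$ inside a ball of radius $r$ lowers its Euclidean perimeter by more than $\omega r^d$. If $T_j\to A$ and $\partial A$ is smooth, then $T_j=A_{u_j}$ for large $j$, with $u_j\to0$ in $C^1$.

\begin{proposition}\label{prop:gap}
If the Cheeger cut is nondegenerate, there is $\Delta>0$ such that no stationary value lies in $(\lambda_*,\lambda_*+\Delta)$.
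\end{proposition}

\begin{proof}
Suppose that $f_j$ are stationary, with values $\lambda_j>\lambda_*$ tending to $\lambda_*$. We pass to subsequences freely and drop the index $j$.

\emph{Step 1: the level sets are graphs.} By (S1) and the coarea formula, almost every set $T_t=\{f>t\}$ minimizes $\Per(T)-\lambda\ip v{\ones_T}$, with minimum zero. By lower semicontinuity this holds for every $t\ge0$. Since $v=1$ on $T_0$, each nonnull $T_t$ with $t\ge0$ has $\nu(T_t)\le1/2$ and $\C(T_t)=\lambda$. It also satisfies
\begin{equation}\label{eq:lmin}
\Per(T_t)\le\Per(T)+\lambda\,\nu(T\triangle T_t)\qquad\text{for all }T .
\end{equation}
The same holds for the sets $U_t=\{f<-t\}$. By compactness and uniqueness, all these nonnull sets approach $A$ or $A^c$, uniformly in $t$. Since $\rho$ is smooth and positive, \eqref{eq:lmin} gives the almost minimality required above. Their boundaries are therefore graphs over $\Sigma$ that tend to zero in $C^1$, uniformly in $t$. For such a graph $u$, \eqref{eq:lmin} yields a function $H_u$ with
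\[
\cP'(u)w=\int_\Sigma H_u\,J(y,u)\,w,\qquad|H_u|\le\lambda .
\]
Replacing $f$ by $-f$, and in case (a) exchanging $A$ with $A^c$, we may assume that $T_0$ is nonnull and $T_0\to A$. Then the nonnull $T_t$ are close to $A$, and the nonnull $U_t$ are close to $A^c$.

We will apply (S2) to fields that equal $w(y)$ times the normal of $\Sigma$ near a graph $u$. Their flow carries $u$ to $u+sw$.

\emph{Step 2: in case (a), layers merge.} We claim that if $u\le u'$ are two of these graphs and $H_u=\lambda$ almost everywhere on $\{u<u'\}$, then $u=u'$ for large $j$. Put $w=u'-u$. As $H_{u'}\le\lambda$,
\[
(\cP'(u')-\cP'(u))w\le\lambda\int_\Sigma\big(J(y,u')-J(y,u)\big)w\le C\|w\|_{L^2}^2 .
\]
If $w\ne0$, then by \eqref{eq:garding} the functions $\hat w=w/\|w\|_{L^2}$ are bounded in $H^1(\Sigma)$. They converge weakly in $H^1$ and strongly in $L^2$ to some nonzero $w_\infty\ge0$. Passing to the limit in $\cP'(u)\hat w=\lambda\cV'(u)\hat w$ gives $H=\lambda_*$. This contradiction proves the claim. As $|H|<\lambda_*$, the claim also holds with $A^c$ in place of $A$.

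\emph{Step 3: some level set has constant mean curvature.} Consider case (a), and write $T_t=A_u\subset T_0=A_{u'}$. Small variations of $u$ supported in $\{u<u'\}$ stay inside $T_0$, where $v=1$. Minimality gives $H_u=\lambda$ there, so $T_t=T_0$ by Step 2. This holds for all nonnull $T_t$ at once when $j$ is large, since $t$ may be chosen depending on $j$. Likewise $U_t=U_0$ whenever $U_t$ is nonnull. Hence
\[
f=a\ones_{T_0}-b\ones_{U_0},\qquad a>0 .
\]
If $U_0$ were null, (S2) would give $H_{u'}\equiv\lambda$ and so $H=\lambda_*$ in the limit. Thus $b>0$ and $U_0^c=A_{u''}$ with $u'\le u''$. Fields that vanish near the graph of $u''$ show, by (S2), that $H_{u'}=\lambda$ on $\{u'<u''\}$. Step 2 gives $u'=u''$, so $\nu(T_0)=1/2$. Now (S2) says that $H_{u'}$ is the constant $\lambda(a-b)/(a+b)$.

In case (b) the set $U_0$ is null, because $\nu(A^c)>1/2$. Write $T_t=A_{u_t}$ for the nonnull level sets. Condition (S2) with $w=1$ and the coarea formula give
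\[
\int\!\!\int_\Sigma(H_{u_t}-\lambda)J(y,u_t)\,dy\,dt=0 .
\]
The integrand is nonpositive, so $H_{u_t}\equiv\lambda$ for almost every $t$.

\emph{Step 4: rigidity.} In both cases we have found graphs $u\to0$ and constants $\kappa$ with
\[
\C(A_u)=\lambda,\qquad\cG'(u)=\kappa\cV'(u).
\]
Here $u\ne0$, since $\lambda>\lambda_*$. Recall that $\cG'(0)=0$. Testing the equation with the constant $1$ gives $|\kappa|\le C\|u\|_{H^1}$. Testing it with $u$ and using \eqref{eq:garding} then gives $\|u\|_{H^1}\le C\|u\|_{L^2}$. Thus $u/\|u\|_{L^2}$ converges weakly in $H^1$ to some $w\ne0$, and $\kappa/\|u\|_{L^2}\to\kappa_\infty$. In the limit,
\[
\cG''(0)(w,\cdot)=\kappa_\infty\cV'(0).
\]
In case (a) we have $\cV(u)=\cV(0)$, so $\cV'(0)w=0$. In case (b) we have $\cG(0)=0$ and $\kappa=\lambda-\lambda_*=\cG(u)/\cV(u)=O(\|u\|_{H^1}^2)$, so $\kappa_\infty=0$. Either way $\cG''(0)(w,w)=0$, which contradicts nondegeneracy.
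\end{proof}

Theorem \ref{thm:stat}, Proposition \ref{prop:gap} and \eqref{eq:sets} together give our main positive result.

\begin{theorem}[Consistency of the Adaptive Algorithm]\label{thm:cons}
Suppose the Cheeger cut $A$ is nondegenerate, and let $\TOL_n\to0$. There is $\Delta>0$, depending only on $\rho$, such that almost surely the following holds. For all Lipschitz initial data with $\limsup E(f^0_n)<\lambda_*+\Delta$, the output of Algorithm \ref{alg:adapt} and its best threshold set $T_n$ satisfy
\[
E(f^{\rm out}_n)\to\lambda_*,\qquad\C(T_n)\to\lambda_*,\qquad\min\big(\nu(T_n\triangle A),\nu(T_n\triangle A^c)\big)\to0 .
\]
\end{theorem}

\begin{remark}
The condition $E(\varphi)<\lambda_*+\Delta$ defines a nonempty open subset of $C^1(\Omega)$. A random function whose law has full support in $C^1(\Omega)$ therefore satisfies it with some probability $p>0$. The best of $R$ independent restarts is then consistent with probability at least $1-(1-p)^R$. The number of restarts need not grow with the sample size or with the desired accuracy.
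\end{remark}

\begin{corollary}\label{cor:sep}
Suppose the Cheeger cut is a nondegenerate bisection. There is a set of smooth functions $\varphi$, open in the $C^1$ topology, such that from the initial data $\varphi|_V$ Algorithm \ref{alg:adapt} is almost surely consistent and the exact algorithms are almost surely not. This set contains functions with energy arbitrarily close to $\lambda_*$ and with median cut arbitrarily $C^\infty$-close to $\Sigma$.
\end{corollary}

\begin{proof}
Take any smooth $w\ne0$ with $\cV'(0)w=0$. Add a constant of order $s^2$ to $sw$ to obtain $u_s$ with $\cV(u_s)=1/2$, and let $A_0=A_{u_s}$. Then
\[
\C(A_0)-\lambda_*=2(\cG(u_s)-\cG(0))=O(s^2),
\]
while $\nu(A\setminus A_0)$ is of exact order $s$. For small $s>0$ both \eqref{eq:far} and $\C(A_0)<\lambda_*+\Delta$ hold. Let $\varphi_0$ be a smooth defining function of $A_0$ and put $\varphi=\tanh(\varphi_0/t)$. Its median cut is $\partial A_0$, and $E(\varphi)\to\C(A_0)$ as $t\downarrow0$. For small $t$, Theorems \ref{thm:incons} and \ref{thm:cons} both apply. Their hypotheses persist under $C^1$-small changes of $\varphi$, because its median is a regular value.
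\end{proof}

\section{An Example with Spectral Initialization}\label{sec:ex}

We close with an explicit two-cluster density. It shows that nondegenerate bisections exist, and that the failure occurs for an initialization computed from the data. In this section $(y_1,\dots,y_d)$ are the coordinates on $\Omega$. Let
\[
\rho_s(y)=\rho_0(y_1)+s\,g(y_1)\cos2\pi y_2,\qquad\rho_0(y_1)=1-(1-a)\cos4\pi y_1 .
\]
Here $a>0$ is small and $g\ge0$ is a smooth bump in $(0,1/2)$, chosen below. Put $A=\{0<y_1<1/2\}$.

Let $\phi_n$ be the Fiedler vector, that is, the first nonconstant eigenvector of the unnormalized graph Laplacian. Given a standard mollifier $\chi_r$ of fixed radius $r$, the \emph{blurred spectral cut} is
\[
x_i\mapsto\frac{\sum_j\chi_r(x_i-x_j)\,\sgn(\phi_n)(x_j)}{\sum_j\chi_r(x_i-x_j)} .
\]

\begin{proposition}
There are $a$ and $g$ such that, for all small $s>0$, the Cheeger cut of $\rho_s$ is the nondegenerate bisection $A$ and the following hold almost surely.
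\begin{itemize}
\item[(i)] Started from the Fiedler vector, the exact algorithms are not consistent.
\item[(ii)] Started from the blurred spectral cut with small fixed $r$, the exact algorithms are not consistent, but Algorithm \ref{alg:adapt} is.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The Cheeger cut.} The diffeomorphism
\[
Y(y)=\Big(\int_0^{y_1}\rho_0,\ \ y_2+\frac{s\,g(y_1)\sin2\pi y_2}{2\pi\rho_0(y_1)},\ \ y_3,\dots,y_d\Big)
\]
carries $\nu$ to Lebesgue measure. For small $s$ and every $\xi\ne0$ we have $\rho_s|DY^{\mathsf T}\xi|\ge a^2|\xi|$, with strict inequality off $\Sigma=\partial A$. This is clear for $s=0$, and the perturbation is supported away from $\Sigma$. So $\Per(T)$ is at least $a^2$ times the Euclidean perimeter of $Y(T)$, and equality requires that the reduced boundary of $T$ lie in $\Sigma$.

A set of volume $t$ in the unit cube has relative perimeter at least $4t(1-t)$ \cite{H72}. After Steiner symmetrization in each coordinate, this gives the bound $8t(1-t)$ on the torus. Hence $\lambda_*=4a^2$, the only Cheeger sets are $A$ and $A^c$, and \eqref{eq:balc} holds with $\gamma=8a^2$ for all small $s$. Moreover $H=0$ and
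\[
\cG''(0)(w,w)=\int_\Sigma a^2|\nabla w|^2+(\rho_0^2)''(0)\,w^2>0\qquad\text{for }w\ne0 .
\]
The functionals $\cP$ and $\cV$ do not depend on $s$ near $u=0$. The proof of Proposition \ref{prop:gap} therefore applies unchanged to stationary functions for densities $\rho_{s_j}$ with $s_j\to0$. Thus $\Delta$ can also be chosen independent of small $s$.

\emph{The eigenfunction.} Consider the problem $-\operatorname{div}(\rho_s^2\nabla\phi)=\mu\rho_s\phi$, first at $s=0$. On $[0,1/2]$ the density $\rho_0$ is unimodal with mode $1/4$, and Cauchy--Schwarz gives $\int\rho_0(u-u(\frac14))^2\le\frac1{16}\int\rho_0(u')^2$. The remaining coordinates have spectral gap $4\pi^2>16$, and $\rho_0^2\ge a\rho_0$. Applying this on $A$ and on $A^c$ shows that at most two eigenvalues, one of which is zero, lie below $16a$.

The test function $\min(\operatorname{dist}(\cdot,\Sigma)/\sqrt a,1)$ shows that the first Dirichlet eigenvalue of $A$ is $O(a^{3/2})$. For small $a$ the first nonzero eigenvalue $\mu$ on $\Omega$ is therefore simple and less than $16a$. Its eigenfunction $\phi(y_1)$ is the odd extension of the Dirichlet ground state. In particular $\phi>0$ on $(0,1/2)$, and $\phi'\ne0$ at both ends.

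Perturbing the simple eigenvalue gives $\phi^s=\phi+s\,\omega(y_1)\cos2\pi y_2+O(s^2)$ in $C^2$, where
\[
-(\rho_0^2\omega')'+(4\pi^2\rho_0^2-\mu\rho_0)\omega=(2\rho_0g\phi')'+\mu g\phi .
\]
The potential on the left is positive. So the periodic Green's function $\Gamma$ with pole at $0$ is positive, and since it is even we have $\Gamma'(0+)<0$. Choose $g\ne0$ supported in an interval just to the right of $0$ on which $\phi'>0>\Gamma'$. Then
\[
\omega(0)=\int g\,(\mu\phi\Gamma-2\rho_0\phi'\Gamma')>0 .
\]
Let $A_0$ be the set where $\phi^s$ exceeds its median. It is bounded by a graph over $\Sigma$ of size $O(s)$ in $C^1$, whose first order term is not constant. Hence $\nu(A\setminus A_0)$ is of exact order $s$ and $\C(A_0)-\lambda_*=O(s^2)$. For small $s>0$, both \eqref{eq:far} and $\C(A_0)<\lambda_*+\Delta$ hold.

\emph{Conclusion.} By the spectral convergence theorems of \cite{GS18,GGHS20}, almost surely the rescaled Fiedler eigenvalue converges, and the normalized $\phi_n$ converges in $L^2$, up to sign, to the normalized $\phi^s$. Cauchy--Schwarz then bounds $E(\phi_n)$, and $\sgn(\phi_n)\to\ones_{A_0}-\ones_{A_0^c}$ up to sign. Condition \eqref{eq:far} is unchanged when $A_0$ is replaced by its complement, so Theorem \ref{thm:incons} gives (i).

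The blurred spectral cut converges in $C^1$, up to sign, to
\[
\varphi_r=\frac{\chi_r*(\rho_s(\ones_{A_0}-\ones_{A_0^c}))}{\chi_r*\rho_s}.
\]
Since $A_0$ is smooth, as $r\to0$ we have $E(\varphi_r)\to\C(A_0)$, and the median level set of $\varphi_r$ is regular and tends to $\partial A_0$ in $C^1$. For small $r$, Theorems \ref{thm:incons} and \ref{thm:cons} give (ii).
\end{proof}

\end{document}
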